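# When the Instability Margin Equals the Small-Gain Bound

Claude

*Autonomous unpublished manuscript*

## – phase change rate matrices –

**Abstract.** The robust instability radius (RIR) of an unstable system is the infimum of the $\mathcal H_\infty$-norms of the stable perturbations that stabilize it. It is at least the reciprocal of the peak gain. We give a necessary and sufficient condition for equality, valid for every unstable, strictly proper, real rational, continuous-time system without imaginary poles. The system may be multivariable and may have any number $n$ of unstable poles and any number of gain peaks. The perturbation may be block diagonal with independent full blocks. For scalar systems, the condition is that one of finitely many $n\times n$ matrices, formed from the phase at the peaks, is positive semidefinite. When equality holds, there is a critical perturbation with blocks of order at most $n-1$, and this order cannot be lowered in general. We also find the RIR of every such system of the form $1/(s^2+ps+q)$, including those for which equality fails.

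**Index Terms:** instability analysis, strong stabilization, phase change rate, Riccati equation, structured perturbations.

## I. Introduction

An oscillation sustained by an unstable equilibrium may be lost when unmodeled dynamics make that equilibrium stable. The robust instability radius $\rho_*(G)$ measures how large a stable perturbation must be to stabilize a linear system $G$. Computing it is the problem of strong stabilization with a controller of minimum norm.

A small-gain argument gives $\rho_*(G)\ge 1/\|G\|_\infty$. Following Hara, Kao, Khong, Iwasaki and Hori [1], we say that $G$ has the *exact RIR* if equality holds. This is not automatic, because all unstable poles have to reach the imaginary axis together.

The main result of [1], its Theorem 2, concerns scalar systems $g$ with $n$ unstable poles and a single peak frequency $\omega_p\ge0$. It compares the phase change rate (PCR) $\theta_g'(\omega_p)$ with a threshold $\mu$, which is $0$ if $\omega_p=0$ and $|\sin\theta_g(\omega_p)|/\omega_p$ otherwise:

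- The inequality $\theta_g'(\omega_p)\ge\mu$ is necessary for the exact RIR.
- The strict inequality is sufficient if $n=1$ and $\omega_p=0$, or if $n=2$ and $\omega_p>0$.
- The exact RIR fails if $n$ is odd and $\omega_p>0$.

Remark 6 of [1] extends the sufficient condition to several peaks, still for $n\le2$. A discrete-time version is proved in [2]. Three questions remain.

*(i) A complete condition.* The results of [1], [2] do not decide the case of equality in the PCR condition. They give no sufficient condition for $n\ge3$, or for $n=2$ with the peak at zero.

*(ii) Multivariable systems.* The recent papers [3], [4] give bounds for networks of identical agents. They also give sufficient conditions for these bounds to be tight in certain cyclic and low-rank networks, which reduce to one scalar system. General multivariable systems are not covered.

*(iii) The margin above the small-gain bound.* When the PCR condition fails, [1] gives only bounds on the RIR. Its analysis of $1/(s^2+ps+q)$ leaves the value undetermined whenever $p<0$ and $p^2\ge2q$.

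This paper answers (i) and (ii) for strictly proper continuous-time systems without imaginary poles. Theorem 1 characterizes the exact RIR under block-diagonal perturbations with independent full blocks. Theorem 2 expresses the scalar case through a *PCR matrix*, whose $1\times1$ and $2\times2$ instances contain the thresholds of [1]. Theorem 3 answers (iii) for the second-order family above.

For Theorem 1, we replace the Nyquist analysis of [1] by an indefinite storage function, as in dominance theory [5]. We then look for an invariant subspace on which this function is nonpositive, an idea taken from Pontryagin's invariant subspace theorem [6]. The critical perturbation is built by the "lurking isometry" method of interpolation theory [7]. The PCR matrix is a boundary Pick matrix in the sense of [8], up to sign and congruence.

Section II gives definitions and the known facts that we use. Section III studies closed loops with imaginary poles. Section IV states the main results, Section V gives examples, and Section VI contains the proofs. Section VII concludes.

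**Notation:** $\mathcal{RH}_\infty$ is the set of proper, stable, real rational matrices. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\|G\|_\infty:=\sup_\omega\|G(j\omega)\|$. ORHP and CRHP denote the open and closed right half planes. A matrix has *imaginary spectrum* if all its eigenvalues lie on $j\mathbb R$. For scalar $g$, $\theta_g(\omega)$ is a continuous branch of $\angle g(j\omega)$. All-pass functions have unit gain.

## II. Robust Instability Radius: Setting and Known Facts

Let $\mathcal G_n$, $n\ge1$, be the set of systems with a minimal real realization
$$
G(s)=C(sI-A)^{-1}B,\qquad A\in\mathbb R^{N\times N},
$$
in which $A$ has $n$ eigenvalues in the ORHP and none on $j\mathbb R$. We do not assume the parity interlacing property.

Partition the input $w$ and the output $y$ into $b\ge1$ blocks $w_i$ and $y_i$. Let $B_i$ and $C_i$ be the corresponding blocks of $B$ and $C$. The perturbations act by $w_i=\Delta_iy_i$ and belong to
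$$
\mathbf\Delta:=\{\operatorname{diag}(\Delta_1,\dots,\Delta_b):\ \Delta_i\in\mathcal{RH}_\infty\}.
$$
The choice $b=1$ gives unstructured perturbations. Scalar blocks give the heterogeneous perturbations of [3], [4].

The closed-loop poles in the CRHP are, with multiplicity, the CRHP zeros of
$$
\chi_\Delta(s):=\det(sI-A-B\Delta(s)C)=\det(sI-A)\det(I-\Delta(s)G(s)).
$$
We call $\Delta$ *stabilizing* if $\chi_\Delta$ has no zero in the CRHP, and *weakly stabilizing* if it has none in the ORHP. The RIR is
$$
\rho_*(G):=\inf\{\|\Delta\|_\infty:\ \Delta\in\mathbf\Delta\text{ is stabilizing}\},
$$
with $\inf\emptyset=\infty$. Since $\rho_*(cG)=\rho_*(G)/c$ for $c>0$, we may normalize $\|G\|_\infty$ to one.

**Lemma 1** (small gain). *If $G\in\mathcal G_n$, $\Delta\in\mathbf\Delta$ and $\|\Delta\|_\infty\|G\|_\infty<1$, then $\chi_\Delta$ has exactly $n$ zeros in the ORHP. Hence $\rho_*(G)\ge1/\|G\|_\infty$.*

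Indeed, the loop closed by $t\Delta$ has no imaginary pole for any $t\in[0,1]$.

We call a realization $\dot\xi=\hat A\xi+\hat By$, $w=\hat C\xi+\hat Dy$ *contractive* if $\hat A$ is Hurwitz and
$$
2\xi^T(\hat A\xi+\hat By)\le|y|^2-|\hat C\xi+\hat Dy|^2\quad\text{for all }\xi,y.\tag{1}
$$

**Lemma 2** (classical).

(I) *Let $G\in\mathcal G_n$ and $\|G\|_\infty\le1$. Then*
$$
A^TX+XA+XBB^TX+C^TC=0\tag{2}
$$
*has a real symmetric solution* [9]. *Every such solution is nonsingular and has exactly $n$ negative eigenvalues, by the inertia theorem for observable pairs* [10].

(II) *A real rational matrix belongs to $\mathcal{RH}_\infty$ and has norm at most one if and only if it has a contractive realization. If it is square and* (1) *always holds with equality, then it is all-pass* [11].

For all complex vectors $x$ and $w$, equation (2) gives
$$
2\Re\,[x^*X(Ax+Bw)]=|w|^2-|Cx|^2-|w-B^TXx|^2.\tag{3}
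$$

## III. Closed-Loop Systems with Imaginary Poles

### A. From weak stabilization to stabilization

Proposition 1 of [1] turns marginal stability into stability for a scalar loop with one simple mode on the imaginary axis. We need the following version, which allows arbitrary imaginary poles and respects the block structure.

**Proposition 1.** *Let $G\in\mathcal G_n$. Every weakly stabilizing $\Delta\in\mathbf\Delta$ is an $\mathcal H_\infty$-limit of stabilizing elements of $\mathbf\Delta$. In particular, $\rho_*(G)\le\|\Delta\|_\infty$.*

*Proof.* See Appendix A. ∎

### B. A criterion for weak stabilization

**Lemma 3.** *Let $\Lambda,Q,R$ be real matrices. If $\Lambda$ has imaginary spectrum, $Q\succeq0$ and $\Lambda^TQ+Q\Lambda=R\succeq0$, then $R=0$.*

*Proof.* For every $T>0$,
$$
\int_0^Te^{-\Lambda^Tt}Re^{-\Lambda t}\,dt=Q-e^{-\Lambda^TT}Qe^{-\Lambda T}\preceq Q .
$$
Thus the entries of $R^{1/2}e^{-\Lambda t}$ are square integrable on $[0,\infty)$. They are finite combinations of functions $t^le^{j\omega t}$, so they vanish. ∎

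Let $\|G\|_\infty=1$ and let $X$ be a real symmetric solution of (2). Suppose each block of $\Delta\in\mathbf\Delta$ is given by a contractive realization with state $\xi_i$. Denote by $\mathcal A$ the closed-loop matrix for the state $(x,\xi_1,\dots,\xi_b)$, and put $\mathcal X:=\operatorname{diag}(X,I)$. Adding (3) and the inequalities (1) gives
$$
\mathcal R:=-(\mathcal A^T\mathcal X+\mathcal X\mathcal A)\succeq0.\tag{4}
$$

**Proposition 2.** *In this setting, suppose $\mathcal A\mathcal U=\mathcal U\Lambda$, where $\mathcal U$ is real with $n$ independent columns, $\Lambda$ has imaginary spectrum, and $\mathcal U^T\mathcal X\mathcal U\preceq0$. Then $\Delta$ is weakly stabilizing.*

*Proof.* Lemma 3 with $Q=-\mathcal U^T\mathcal X\mathcal U$ gives $\mathcal U^T\mathcal R\mathcal U=0$, and so $\mathcal R\mathcal U=0$. Suppose $\mathcal Av=\lambda v$ with $v\ne0$ and $\Re\lambda>0$. By (4),
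$$
2\Re\lambda\cdot v^*\mathcal Xv=-v^*\mathcal Rv\le0,\qquad
v^*\mathcal X\mathcal U(\bar\lambda I+\Lambda)=-v^*\mathcal R\mathcal U=0.
$$
Hence $v^*\mathcal Xv\le0$ and $v^*\mathcal X\mathcal U=0$. Also, $v$ is not in the range of $\mathcal U$, because $\lambda$ is not an eigenvalue of $\Lambda$. So $\mathcal X$ is nonpositive on a subspace of dimension $n+1$, contrary to Lemma 2(I). ∎

## IV. Main Results

### A. Exact RIR of multivariable systems

Let $G\in\mathcal G_n$ with $\|G\|_\infty=1$. Fix any real symmetric solution $X$ of (2), and put $F:=A+BB^TX$.

**Definition 1.** A *critical pair* consists of $U\in\mathbb R^{N\times n}$ of rank $n$ and $\Lambda\in\mathbb R^{n\times n}$ with imaginary spectrum, such that $FU=U\Lambda$. For such a pair we write
$$
\Theta:=-U^TXU,\qquad Y_i:=C_iU,\qquad W_i:=B_i^TXU.
$$

By (3), every critical pair satisfies
$$
\Lambda^T\Theta+\Theta\Lambda=\sum_i\,(Y_i^TY_i-W_i^TW_i).\tag{5}
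$$

**Theorem 1.** *Let $G\in\mathcal G_n$ with $\|G\|_\infty=1$. The following are equivalent.*

(a) *$\rho_*(G)=1$.*

(b) *There are a critical pair and real symmetric matrices $P_1,\dots,P_b$ such that*
$$
P_i\succeq0,\qquad \Lambda^TP_i+P_i\Lambda=Y_i^TY_i-W_i^TW_i,\qquad \sum_iP_i\preceq\Theta.\tag{6}
$$

(c) *There is a weakly stabilizing $\Delta\in\mathbf\Delta$ with $\|\Delta\|_\infty\le1$ whose blocks have McMillan degree at most $n-1$ and whose square blocks are all-pass.*

*For $b=1$, condition* (b) *holds if and only if $\Theta\succeq0$ for some critical pair.*

*Proof.* See Section VI-A. ∎

**Remark 1.** For a given critical pair, (6) is a semidefinite feasibility problem, and its solvability depends only on the range of $U$. Suppose the largest singular value of $G(j\omega)$ is simple at every peak. Then each imaginary eigenvalue of $F$ has one Jordan block (Section VI-B), so only finitely many ranges have to be tested. Otherwise the ranges may form a continuum.

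For one or two unstable poles the condition is explicit. We call $(w,y)$ a *balanced pair at $\omega$* if $y=G(j\omega)w$, $|w|=1$, and $|y_i|=|w_i|$ for all $i$. The number $\vartheta:=y^*G'(j\omega)w$, where $G'=dG/ds$, is then real and plays the role of the PCR.

**Corollary 1.** *Let $G\in\mathcal G_n$ with $\|G\|_\infty=1$.*

(I) *If $n=1$, then $\rho_*(G)=1$ if and only if some real balanced pair at $\omega=0$ has $\vartheta\ge0$.*

(II) *If $n=2$ and $\|G(0)\|<1$, then $\rho_*(G)=1$ if and only if some balanced pair at some $\omega_p>0$ satisfies*
$$
\vartheta\ \ge\ \frac1{2\omega_p}\sum_{i=1}^b\left|y_i^Ty_i-w_i^Tw_i\right|.\tag{7}
$$
*The transposes in* (7) *are taken without conjugation.*

*Proof.* See Section VI-B. ∎

### B. Exact RIR of scalar systems

Let $g\in\mathcal G_n$ be scalar. Its set of peak frequencies
$$
\Omega:=\{\omega\in\mathbb R:|g(j\omega)|=\|g\|_\infty\}
$$
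is finite and symmetric. For $\omega_p\in\Omega$, let $2m(\omega_p)$ be the multiplicity of $\omega_p$ as a zero of $\|g\|_\infty^2-|g(j\omega)|^2$. Choose a branch of $\theta_g$ near each peak, and define the real analytic kernel
$$
K(\omega,\nu):=\frac{2}{\nu-\omega}\,\sin\frac{\theta_g(\nu)-\theta_g(\omega)}2,\qquad K(\omega,\omega)=\theta_g'(\omega).
$$

**Definition 2.** A *peak selection* is an integer-valued function $k$ on $\Omega$ with
$$
0\le k(\omega)=k(-\omega)\le m(\omega),\qquad \sum_{\omega\in\Omega}k(\omega)=n.
$$
Its *PCR matrix* $\Theta_k$ is the symmetric $n\times n$ matrix indexed by the pairs $(\omega_p,l)$ with $\omega_p\in\Omega$ and $0\le l<k(\omega_p)$. The entry in row $(\omega_1,l_1)$ and column $(\omega_2,l_2)$ is
$$
\frac1{l_1!\,l_2!}\,\partial_\omega^{l_1}\partial_\nu^{l_2}K(\omega_1,\omega_2).
$$

A different choice of branches changes $\Theta_k$ only by a congruence with a diagonal matrix of signs.

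**Theorem 2.** *A scalar system $g\in\mathcal G_n$ satisfies $\rho_*(g)=1/\|g\|_\infty$ if and only if $\Theta_k\succeq0$ for some peak selection $k$. In that case $g$ is weakly stabilized by $f/\|g\|_\infty$ for a stable all-pass function $f$ of order at most $n-1$.*

**Corollary 2.** *Let $g\in\mathcal G_n$ be scalar.*

(I) *For $n=1$, $g$ has the exact RIR if and only if $0\in\Omega$ and $\theta_g'(0)\ge0$.*

(II) *For $n=2$, $g$ has the exact RIR if and only if one of the following holds:*

- *$\theta_g'(\omega_p)\ge|\sin\theta_g(\omega_p)|/\omega_p$ for some positive $\omega_p\in\Omega$;*
- *$0\in\Omega$, $m(0)\ge2$, $\theta_g'(0)\ge0$ and $2\theta_g'''(0)+\theta_g'(0)^3\ge0$.*

(III) *If $n>\sum_{\omega\in\Omega}m(\omega)$, then $\rho_*(g)>1/\|g\|_\infty$.*

*Proof.* Both results are proved in Section VI-C. ∎

**Remark 2.** For the two classes in the sufficiency part of [1, Theorem 2], the non-strict PCR inequality is therefore necessary and sufficient. If the gain has a single peak $\omega_p\ge0$ with nonzero second derivative, no system outside these two classes has the exact RIR, since no peak selection exists.

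### C. Second-order systems

The system $1/(s^2+ps+q)$ belongs to $\mathcal G_1\cup\mathcal G_2$ exactly when $q<0$, or when $q>0$ and $p<0$. For $p<0$, $p^2>2q$ and $\omega>0$, define
$$
\begin{aligned}
\sigma(\omega)&:=\sqrt{\omega^2+p^2-2q}, &
\rho(\omega)&:=\sqrt{q^2+\omega^2\sigma(\omega)^2},\\
\beta(\omega)&:=\angle(q-\omega^2+j|p|\omega)\in(0,\pi),\quad &
h(\omega)&:=\frac{\sigma(\omega)}{\omega}\operatorname{arsinh}\frac{|p|\,\sigma(\omega)}{\rho(\omega)}+\beta(\omega).
\end{aligned}
$$
The function $h$ is continuous, with $h(0^+)=\infty$ and $h(\infty)=\pi$. So the equation $h(\omega)=2\pi$ has a largest root $\omega_*>0$.

**Theorem 3.** *Let $g(s)=1/(s^2+ps+q)$ belong to $\mathcal G_1\cup\mathcal G_2$.*

(I) *If $p\ge0$ or $p^2\le2q$, then $\rho_*(g)=1/\|g\|_\infty$.*

(II) *If $p<0$ and $p^2>2q$, then $\rho_*(g)=\rho(\omega_*)>|q|=1/\|g\|_\infty$.*

*Proof.* See Section VI-D. ∎

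**Remark 3.** Apart from the case $p^2=2q$, statement (I) is in [1, Example 1]. That example leaves open whether the exact RIR holds for $p<0$ and $0<2q\le p^2$. By Theorem 3, it holds there precisely when $p^2=2q$. As an instance of (II), $g=1/(s^2-s-1)$ has small-gain bound $1$, while $\omega_*\approx0.549$ and $\rho_*(g)\approx1.41$.

## V. Examples

### A. The order $n-1$ is sharp

Let $g=1/a$, where $a$ is the monic real polynomial of degree $n$ with all roots in the ORHP and $|a(j\omega)|^2=1+\omega^{2n}$. Then $\|g\|_\infty=1$ and $m(0)=n=N$. The matrix $F$ is nilpotent (Section VI-C), and $X\prec0$ by Lemma 2. Theorem 1 with $U=I$ gives $\rho_*(g)=1$. Thus the exact RIR occurs for every $n$.

Let $\delta$ be weakly stabilizing, of order $d$, with $\|\delta\|_\infty\le1$. We show that $d\ge n-1$.

For $0<\kappa<1$, the function $a-\kappa\delta$ has $n$ ORHP zeros by Lemma 1. They are roots of a monic polynomial of degree $n+d$, so as $\kappa\uparrow1$ they tend to imaginary zeros of $a-\delta$. Only the origin can be such a zero. Hence
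$$
a/\delta=1+cs^\ell+O(s^{\ell+1}),\qquad c\ne0,\quad 1\le\ell\le n+d.
$$
The $\ell$ small solutions of $a/\delta=\kappa$ approach the origin along the $\ell$ equally spaced rays on which $cs^\ell<0$, one along each ray. None of these rays lies on $j\mathbb R$, because $|a/\delta|\ge1$ there. At most $\lceil\ell/2\rceil$ of them lie in the ORHP. Therefore $\ell\ge2n-1$, and $d\ge n-1$.

### B. The effect of structure

For $\omega_0>0$ and $\phi\in\mathbb R$, let
$$
G(s)=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix}
\begin{bmatrix}s-1&-\omega_0\\ \omega_0&s-1\end{bmatrix}^{-1}.
$$
Here $n=2$, and the singular values of $G(j\omega)$ are $(1+(\omega\pm\omega_0)^2)^{-1/2}$. Up to a common phase, the only balanced pair at a positive frequency occurs at $\omega_0$. It is $w=(1,j)^T/\sqrt2$, $y=-e^{j\phi}w$, and it has $\vartheta=1$.

For one full block the right side of (7) is zero, so $\rho_*(G)=1$ for all $\phi$ and $\omega_0$. For two scalar blocks it is $|\sin\phi|/\omega_0$, so $\rho_*(G)=1$ if and only if $|\sin\phi|\le\omega_0$.

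## VI. Proofs of Main Results

### A. Proof of Theorem 1

We use the following interpolation lemma, which is proved in Appendix B.

**Lemma 4.** *Let $\Lambda\in\mathbb R^{n\times n}$ have imaginary spectrum, and let real matrices $P\succeq0$, $Y$, $W$ satisfy $\Lambda^TP+P\Lambda=Y^TY-W^TW$. Then there are a contractive realization of order at most $n-1$ and a real matrix $Z$ such that*
$$
\hat AZ+\hat BY=Z\Lambda,\qquad \hat CZ+\hat DY=W,\qquad Z^TZ\preceq P.
$$
*If $Y$ and $W$ have equally many rows, the realization can be chosen all-pass.*

**(b) ⇒ (c).** Apply Lemma 4 to each triple $(P_i,Y_i,W_i)$ to obtain $\Delta_i$ and $Z_i$. Put $\mathcal U:=\operatorname{col}(U,Z_1,\dots,Z_b)$. Since $AU+\sum_iB_iW_i=FU=U\Lambda$, we have $\mathcal A\mathcal U=\mathcal U\Lambda$. Moreover,
$$
\mathcal U^T\mathcal X\mathcal U=-\Theta+\sum_iZ_i^TZ_i\preceq0 .
$$
Proposition 2 shows that $\Delta$ is weakly stabilizing.

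**(c) ⇒ (a).** This follows from Proposition 1 and Lemma 1.

**(a) ⇒ (b).** Take stabilizing $\Delta^k\in\mathbf\Delta$ with $\|\Delta^k\|_\infty\to1$, and positive numbers $\kappa_k\to1$ with $\|\kappa_k\Delta^k\|_\infty<1$. The orders of the $\Delta^k$ may be unbounded. We therefore extract from each loop a set of matrices of fixed size.

*Step 1: the unstable subspace.* Fix $k$, and close the loop with contractive realizations of the blocks of $\kappa_k\Delta^k$. By Lemma 1, $\mathcal A$ has exactly $n$ ORHP eigenvalues. Let $\mathcal U=\operatorname{col}(U,Z_1,\dots,Z_b)$ be a real basis of their spectral subspace, so that $\mathcal A\mathcal U=\mathcal U\Lambda$ with $-\Lambda$ Hurwitz. Put $P_i:=Z_i^TZ_i$. By (4),
$$
U^TXU+\sum_iP_i=-\int_0^\infty e^{-\Lambda^Tt}\,\mathcal U^T\mathcal R\,\mathcal U\,e^{-\Lambda t}\,dt\preceq0.
$$
If $Uv=0$, this inequality forces $Z_iv=0$ for all $i$, and hence $v=0$. We may therefore choose the basis so that $U^TU=I$.

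Put $Y_i:=C_iU$, $W_i:=\hat C_iZ_i+\hat D_iY_i$ and $W:=\operatorname{col}(W_1,\dots,W_b)$. Using (1) for the last relation below, we have
$$
\begin{gathered}
U^TU=I,\qquad AU+BW=U\Lambda,\qquad P_i\succeq0,\\
Q:=-U^TXU-\sum_iP_i\succeq0,\\
R_i:=Y_i^TY_i-W_i^TW_i-\Lambda^TP_i-P_i\Lambda\succeq0.
\end{gathered}\tag{8}
$$

*Step 2: compactness.* The relations (8) give
$$
\Big\|\sum_iP_i\Big\|\le\|X\|,\qquad
\|\Lambda\|\le\|A\|+\|B\|\|W\|,\qquad
\|W\|^2\le\|C\|^2+2\|X\|\|\Lambda\|.
$$
Hence $U$, $W$, $\Lambda$ and the $P_i$ are bounded independently of $k$. Pass to a subsequence along which they converge. From now on these symbols denote the limits, which again satisfy (8). The eigenvalues of $\Lambda$ lie in the CRHP.

*Step 3: $\Lambda$ has imaginary spectrum.* By Montel's theorem, we may assume that $\Delta^k$ converges locally uniformly in the ORHP to a bounded analytic function $\Delta^\infty$. Then $\chi_{\Delta^k}$ and $\chi_{\kappa_k\Delta^k}$ both converge locally uniformly to
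$$
\chi(s):=\det(sI-A-B\Delta^\infty(s)C).
$$
This function is nonzero for large real $s$. The functions $\chi_{\Delta^k}$ have no ORHP zeros, so $\chi$ has none, by Hurwitz's theorem. An ORHP eigenvalue of $\Lambda$ would be a limit of zeros of $\chi_{\kappa_k\Delta^k}$, and thus a zero of $\chi$. So $\Lambda$ has no such eigenvalue.

*Step 4: equality.* Put $E:=W-B^TXU$. From (3) and (8),
$$
\Lambda^TQ+Q\Lambda=E^TE+\sum_iR_i .
$$
Lemma 3 gives $E=0$ and $R_i=0$ for all $i$. Thus $W_i=B_i^TXU$ and $FU=U\Lambda$, and (6) holds.

Finally, let $b=1$. Then (6) implies $\Theta\succeq0$. Conversely, if $\Theta\succeq0$, then $P_1=\Theta$ solves (6), by (5). ∎

### B. Proof of Corollary 1

For $w\ne0$, let $x=(j\omega I-A)^{-1}Bw$ and $y=Cx$. The left side of (3) vanishes, so $|y|=|w|$ if and only if $w=B^TXx$. In that case $x\ne0$ and $Fx=j\omega x$. Conversely, every eigenvector $x$ of $F$ for $j\omega$ arises in this way from $w=B^TXx$. The eigenspace is therefore isomorphic to the singular subspace of $G(j\omega)$ for the singular value one. This also justifies Remark 1.

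For such $x$, equation (2) gives $(j\omega I+A^T)Xx=-C^Ty$. Hence
$$
-x^*Xx=-y^*C(j\omega I-A)^{-2}Bw=y^*G'(j\omega)w.
$$
In particular, $\vartheta$ is real.

If $n=1$, then $\Lambda=0$ and $U$ is a real eigenvector $x$, which we scale so that $|w|=1$. Condition (6) is solvable exactly when $|y_i|=|w_i|$ for all $i$ and $\vartheta\ge0$.

Under the assumptions of (II), zero is not an eigenvalue of $F$. So $\Lambda$ has eigenvalues $\pm j\omega_p$ with $\omega_p>0$. Let $\Lambda v=j\omega_pv$ and $x=Uv$, scaled so that $|w|=1$. Every such eigenvector $x$ of $F$ occurs, with $U=[\Re x\ \ \Im x]$.

A real symmetric $2\times2$ matrix $P_i$ is parametrized by $d_i=v^*P_iv\in\mathbb R$ and $c_i=v^TP_iv\in\mathbb C$. It is positive semidefinite if and only if $d_i\ge|c_i|$. The equations in (6) read
$$
|y_i|=|w_i|,\qquad 2j\omega_pc_i=y_i^Ty_i-w_i^Tw_i .
$$
By (5) we then have $v^T\Theta v=\sum_ic_i$, so the last inequality in (6) becomes $\sum_id_i\le\vartheta$. Suitable $d_i$ exist exactly when (7) holds. ∎

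### C. Proofs of Theorem 2 and Corollary 2

Normalize $\|g\|_\infty=1$, and put
$$
r(\omega):=(j\omega I-A)^{-1}B,\qquad
\psi(\omega):=1-B^TXr(\omega)=\frac{\det(j\omega I-F)}{\det(j\omega I-A)}.
$$
Multiply (2) by $r(\omega)^*$ on the left and by $r(\nu)$ on the right. With $K_1(\omega,\nu):=-r(\omega)^*Xr(\nu)$, the result is
$$
j(\nu-\omega)K_1(\omega,\nu)=\overline{g(j\omega)}\,g(j\nu)+\overline{\psi(\omega)}\,\psi(\nu)-1.\tag{9}
$$

*Critical pairs.* Setting $\nu=\omega$ gives $|\psi|^2=1-|g|^2$. The imaginary eigenvalues of $F$ are therefore the numbers $j\omega_p$, $\omega_p\in\Omega$, with algebraic multiplicities $m(\omega_p)$. The single-input pair $(F,B)$ is controllable, so each eigenvalue has one Jordan block. Hence the ranges of the matrices $U$ in critical pairs correspond bijectively to the peak selections. The condition $k(\omega)=k(-\omega)$ expresses that the subspace is real.

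We have $(j\omega I-F)r(\omega)=B\psi(\omega)$ and $r(\omega_p)\ne0$. So the first $m(\omega_p)$ Taylor coefficients of $r$ at $\omega_p$ form a Jordan chain, up to nonzero factors. Taking the first $k(\omega_p)$ of them at each peak gives a complex basis of the subspace associated with $k$. Thus $\Theta$ is congruent over $\mathbb C$ to the matrix of Definition 2 with $K_1$ in place of $K$.

*Replacing $K_1$ by $K$.* Let
$$
K_0(\omega,\nu):=\frac{e^{j(\theta_g(\nu)-\theta_g(\omega))}-1}{j(\nu-\omega)}
=e^{-j\theta_g(\omega)/2}\,K(\omega,\nu)\,e^{j\theta_g(\nu)/2}.
$$
Fix $\omega_1,\omega_2\in\Omega$, and put $m_i=m(\omega_i)$, $t_1=\omega-\omega_1$ and $t_2=\nu-\omega_2$. At $\omega_i$, the functions $1-|g|$ and $\psi$ vanish to orders $2m_i$ and $m_i$, respectively. By (9), each monomial in the Taylor series of $(\nu-\omega)(K_1-K_0)$ is divisible by $t_1^{2m_1}$, $t_2^{2m_2}$ or $t_1^{m_1}t_2^{m_2}$.

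If $\omega_1\ne\omega_2$, the same is true of $K_1-K_0$. If $\omega_1=\omega_2$, each monomial of $K_1-K_0$ has total degree at least $2m_1-1$. In both cases, $K_1$ and $K_0$ have the same coefficient of $t_1^{l_1}t_2^{l_2}$ whenever $l_1<m_1$ and $l_2<m_2$.

The factors $e^{\mp j\theta_g/2}$ act on the coefficient matrix as a congruence by an invertible triangular matrix. Hence $\Theta\succeq0$ if and only if $\Theta_k\succeq0$, and Theorem 2 follows from Theorem 1. ∎

For Corollary 2 we list the selections. If $n=1$, the only candidate is $k(0)=1$, with $\Theta_k=\theta_g'(0)$. If $n=2$, either $k(\pm\omega_p)=1$ for some $\omega_p>0$, or $k(0)=2$.

In the first case, choose branches with $\theta_g(-\omega)=-\theta_g(\omega)$. Then $\Theta_k$ has diagonal entries $\theta_g'(\omega_p)$ and off-diagonal entries $\sin\theta_g(\omega_p)/\omega_p$.

In the second case $\theta_g-\theta_g(0)$ is odd, so up to terms of degree four
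$$
K=\theta_g'(0)+\tfrac16\theta_g'''(0)(\omega^2+\omega\nu+\nu^2)-\tfrac1{24}\theta_g'(0)^3(\nu-\omega)^2.
$$
Thus $\Theta_k=\operatorname{diag}\big(\theta_g'(0),\,(2\theta_g'''(0)+\theta_g'(0)^3)/12\big)$.

Under the hypothesis of (III), no selection exists. ∎

### D. Proof of Theorem 3

Put $a(s):=s^2+ps+q$ and $\tilde a(s):=a(-s)$. Then
$$
|a(j\omega)|^2=q^2+(p^2-2q)\omega^2+\omega^4.
$$

**Statement (I).** If $p\ge0$, then $q<0$, $n=1$, $0\in\Omega$ and $\theta_g'(0)=-p/q\ge0$. Corollary 2(I) applies.

If $p^2\le2q$, then $n=N=2$ and $\sum_\Omega m=2$. After normalization, $F$ has imaginary spectrum and $X\prec0$. Theorem 1 applies with $U=I$.

**Statement (II).** Now $\rho(\omega)=|a(j\omega)|$ is strictly increasing for $\omega>0$. Fix $\omega_c>0$, and write $\sigma,\rho,\beta$ for the values at $\omega_c$. Then
$$
a\tilde a-\rho^2=(s^2+\omega_c^2)(s^2-\sigma^2).\tag{10}
$$
The numbers $\tilde a(\sigma)$ and $a(\sigma)$ have product $\rho^2$, difference $2|p|\sigma$, and sum $2(\omega_c^2+p^2-q)>0$. Therefore
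$$
t:=\sigma\ln\frac{\tilde a(\sigma)}\rho=\sigma\operatorname{arsinh}\frac{|p|\sigma}\rho>0,\qquad h(\omega_c)=\frac t{\omega_c}+\beta .
$$
We prove two implications:

- (A) If $\rho_*(g)<\rho$, then $h(\omega_c)<2\pi$.
- (B) If $h(\omega_c)<2\pi$, then $\rho_*(g)\le\rho$.

Statement (II) follows by applying (A) at $\omega_c=\omega_*$, and (B) as $\omega_c\downarrow\omega_*$.

*Proof of* (A). Let $\delta$ be stabilizing with $\|\delta\|_\infty<\rho$. Since $\chi_\delta=a-\delta$, the function
$$
u:=\frac{\rho^2-\tilde a\delta}{\rho\,(a-\delta)}
$$
belongs to $\mathcal{RH}_\infty$. By (10), $u(\sigma)=\tilde a(\sigma)/\rho$. On the imaginary axis,
$$
|\rho^2-\tilde a\delta|^2-\rho^2|a-\delta|^2=(\rho^2-|a|^2)(\rho^2-|\delta|^2).
$$
Hence $L(\omega):=\ln|u(j\omega)|$ is positive on $[0,\omega_c)$, zero at $\omega_c$, and negative beyond $\omega_c$.

We next compute the phase change of $u$ on $[0,\omega_c]$. Let $\eta\in(-\pi/2,\pi/2)$ be the argument of $1-\delta/a$ at $j\omega_c$.

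- On $[0,\infty)$ the phase of $a-\delta$ changes by $\pi$, because $(a-\delta)/(s+1)^2$ is invertible in $\mathcal{RH}_\infty$.
- On $[\omega_c,\infty)$ we have $|\delta/a|<1$, so the phase of $a-\delta=a(1-\delta/a)$ changes by $\beta-\pi-\eta$. Its change on $[0,\omega_c]$ is therefore $2\pi-\beta+\eta$.
- On $[0,\omega_c]$ we have $|\tilde a\delta|<\rho^2$, and $\tilde a/\rho^2=1/a$ at $j\omega_c$. So the phase of $\rho^2-\tilde a\delta$ changes by $\eta$.

Thus $\theta_u(0)-\theta_u(\omega_c)=2\pi-\beta$.

Factor $u$ into a stable all-pass function and the outer function
$$
u_o(s)=\exp\left(\frac2\pi\int_0^\infty\frac{s\,L(\omega)}{s^2+\omega^2}\,d\omega\right).
$$
The all-pass factor has nonincreasing phase and modulus at most one at $\sigma$. Since $L$ is smooth near $\omega_c$ and vanishes there, the integral remains absolutely convergent as $s\to j\omega_c$, and yields Bode's formula for the phase of $u_o$. Using the signs of $L$, we obtain
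$$
t\le\frac2\pi\int_0^\infty\frac{\sigma^2L(\omega)}{\sigma^2+\omega^2}\,d\omega
<\frac2\pi\int_0^{\omega_c}L(\omega)\,d\omega
\le\frac2\pi\int_0^\infty\frac{\omega_c^2L(\omega)}{\omega_c^2-\omega^2}\,d\omega
\le\omega_c(2\pi-\beta).
$$
This is $h(\omega_c)<2\pi$.

*Proof of* (B). Choose $t_1>t$ with $t_1/\omega_c+\beta<2\pi$. For a positive integer $k$ and $\tau\in[0,t_1]$, let
$$
u(s):=\Big(1+\frac{\tau}{ks}\Big)^k\Big(1+\frac{\tau^2}{k^2\omega_c^2}\Big)^{-k/2}.
$$
The quantity $\sigma\ln u(\sigma)$ is zero for $\tau=0$. For $\tau=t_1$ it tends to $t_1$ as $k\to\infty$. So we can fix $k$ and $\tau\in(0,t_1)$ such that $u(\sigma)=\tilde a(\sigma)/\rho$.

The gain of $u$ exceeds one on $(0,\omega_c)$ and is below one beyond $\omega_c$. Also $u(j\omega_c)=e^{-j\varphi}$, where $\varphi=k\arctan(\tau/(k\omega_c))<t_1/\omega_c$. Thus $\gamma:=\varphi+\beta$ lies in $(0,2\pi)$.

Define
$$
D:=\tilde a-\rho u,\qquad \delta:=\rho\,(\rho-au)/D.
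$$
We count the ORHP zeros of $D$. Follow the path that starts at a small $\epsilon>0$, runs along a quarter circle to $j\epsilon$, and continues up the imaginary axis. Put $v:=\rho u/\tilde a$. On this path $|v|>1$ before $j\omega_c$ and $|v|<1$ after it, while $v(j\omega_c)=e^{-j\gamma}\ne1$. So $D$ does not vanish on the path.

- Up to $j\omega_c$, write $D=-\rho u\,(1-1/v)$. Its phase changes by $-\varphi+(\gamma-\pi)/2$.
- After $j\omega_c$, write $D=\tilde a\,(1-v)$. Its phase changes by $\pi-\beta+(\gamma-\pi)/2$.

The total change is zero, and by symmetry the same holds on the conjugate path. Since $D\sim s^2$ at infinity, a large right semicircle contributes $2\pi$ in the limit. By the argument principle, $D$ has exactly one ORHP zero. This zero is $\sigma$.

By (10),
$$
a-\delta=\frac{(s^2+\omega_c^2)(s^2-\sigma^2)}{D},
$$
so $a-\delta$ has neither zeros nor poles in the ORHP. On the imaginary axis away from the origin,
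$$
|D|^2-|\rho-au|^2=(|a|^2-\rho^2)(1-|u|^2)\ge0.
$$
Hence the rational function $\delta$ is bounded by $\rho$ there. It follows that $\delta\in\mathcal{RH}_\infty$, that $\|\delta\|_\infty\le\rho$, and that $\delta$ is weakly stabilizing. Proposition 1 completes the proof. ∎

## VII. Conclusion

For strictly proper continuous-time systems without imaginary poles, we have characterized when the RIR equals the small-gain bound. The condition is finite dimensional, although the perturbations have unrestricted order. For scalar systems it reduces to the semidefiniteness of a PCR matrix.

When the bound is not attained, we have computed the RIR only for $1/(s^2+ps+q)$. We have not treated repeated perturbation blocks, or the sharper lower bound that [3] shows to be tight for certain cyclic networks.

## Appendix

### A. Proof of Proposition 1

We move the imaginary poles one scalar channel at a time, in the spirit of decentralized stabilization [12]. Suppose $\chi_\Delta$ has imaginary zeros. It suffices to find a weakly stabilizing element of $\mathbf\Delta$, arbitrarily close to $\Delta$, with fewer imaginary zeros counted with multiplicity. The result then follows by induction.

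*Step 1: finding a channel.* Let $E_e$ range over the matrix units allowed by the block structure. Each $BE_eC$ has rank at most one, so the determinant is affine in each scalar $z_e$ below:
$$
\chi_{\Delta+\sum_ez_eE_e}=\chi_\Delta\sum_JH_J\prod_{e\in J}z_e,\qquad H_\emptyset=1.
$$
Here $J$ ranges over sets of indices. Each $\chi_\Delta H_J$ is a polynomial in $s$ and in the entries of $\Delta(s)$, of degree at most $N$ in $s$. So each $H_J$ is real rational, proper, and free of ORHP poles.

Take $z_e$ to be minus the corresponding entry of $\Delta$. The sum over $J$ then equals $\det(sI-A)/\chi_\Delta$, which has an imaginary pole. Hence some $H_J$ has an imaginary pole. Choose such a set $J$ that is minimal under inclusion, and choose $e_0\in J$.

Set $z_{e_0}=z$, set $z_e=\eta$ for the other $e\in J$, and set all remaining $z_e$ to zero. Here $\eta>0$ is a small constant. The new characteristic function is $\chi_\Delta(\alpha_0+\alpha_1z)$. By minimality, $\alpha_0=1+O(\eta)$ in $\mathcal{RH}_\infty$, and $\alpha_1-\eta^{|J|-1}H_J\in\mathcal{RH}_\infty$. For small $\eta$, the function $\alpha_0$ is invertible in $\mathcal{RH}_\infty$. Then $H:=\alpha_1/\alpha_0$ is proper, has no ORHP pole, and has at least one imaginary pole.

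*Step 2: moving the poles of $H$.* Write $H=c/(d_0d_1)$ in lowest terms. Here $d_0$ is monic of degree $r\ge1$ with only imaginary roots, and $d_1$ is monic and Hurwitz. Put $d_2:=(s+1)^rd_1$, and take $z=\zeta/(s+1)^r$ with a real polynomial $\zeta$ of degree less than $r$. Then
$$
1+Hz=\frac{d_0d_2+c\,\zeta}{d_0d_2},
$$
and the numerator is monic of the same degree as the denominator.

For small $\epsilon\ge0$, the polynomial $c$ is coprime to $d_0(s+\epsilon)$. So there is a unique $\zeta=\zeta_\epsilon$ for which $d_0(s+\epsilon)$ divides the numerator. It depends continuously on $\epsilon$, and $\zeta_0=0$. The quotient is monic and tends to $d_2$, so it is Hurwitz for small $\epsilon$.

For small $\epsilon>0$, the function $\chi_\Delta\alpha_0(1+Hz)$ therefore has no ORHP zero, and has $r$ fewer imaginary zeros than $\chi_\Delta$. Choosing first $\eta$ and then $\epsilon$ small makes the change in $\Delta$ arbitrarily small. ∎

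### B. Proof of Lemma 4

*Reducing the rank.* Take $v\ne0$ with $\Lambda^Tv=j\omega v$. The nonzero matrix $P_0:=\Re(vv^*)\succeq0$ satisfies $\Lambda^TP_0+P_0\Lambda=0$. If $P\succ0$, subtract the largest multiple of $P_0$ that keeps $P$ positive semidefinite. We may thus assume that $P=Z^TZ$, where $Z$ has at most $n-1$ rows.

*The isometry.* Put $Z_\pm:=Z(I\pm\Lambda)/\sqrt2$. The hypothesis becomes
$$
Z_-^TZ_-+Y^TY=Z_+^TZ_++W^TW.
$$
So there is an isometry from the range of $\operatorname{col}(Z_-,Y)$ onto that of $\operatorname{col}(Z_+,W)$ which maps the first matrix to the second. Extend it to a real matrix $T$ with $\|T\|\le1$, chosen orthogonal in the square case:
$$
T\begin{bmatrix}Z_-\\Y\end{bmatrix}=\begin{bmatrix}Z_+\\W\end{bmatrix},\qquad
T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix}.\tag{11}
$$

*Removing undamped modes.* Suppose $T_{11}v=\lambda v$ with $|\lambda|=1$. Since $\|T\|\le1$, we have $T_{21}v=0$, and $T^TT$ fixes $\operatorname{col}(v,0)$. This gives $T_{11}^Tv=\bar\lambda v$ and $T_{12}^Tv=0$. The span of all such $v$ is closed under conjugation, and by these relations it splits off from $T$ as an orthogonal direct summand.

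Let the columns of $V$ be a real orthonormal basis of its orthogonal complement. Replace $Z$ by $V^TZ$, and $T$ by $\operatorname{diag}(V^T,I)\,T\operatorname{diag}(V,I)$. This preserves (11), the norm bound, and orthogonality in the square case. Now $Z^TZ\preceq P$, and all eigenvalues of $T_{11}$ lie in the open unit disk.

*The realization.* Define the system by
$$
T\begin{bmatrix}(\xi-\dot\xi)/\sqrt2\\ y\end{bmatrix}=\begin{bmatrix}(\xi+\dot\xi)/\sqrt2\\ w\end{bmatrix}.
$$
Since $I+T_{11}$ is invertible, this determines $(\dot\xi,w)$ linearly from $(\xi,y)$. The state matrix $\hat A=(I+T_{11})^{-1}(T_{11}-I)$ is Hurwitz. The bound $\|T\|\le1$ gives (1), with equality if $T$ is orthogonal. By (11), the relation holds column by column for $(\xi,\dot\xi,y,w)=(Z,Z\Lambda,Y,W)$. This gives the two required equations. ∎
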